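\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf A Short Proof of Lin's Theorems on\\ Quenching Time Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} P.~Lin studied the minimal quenching time of three planar systems $y'=f(y)+B(t)u$, with $B$ bounded and measurable, controls in a ball, and initial data in explicit regions next to the singular set of $f$. Lin proved the existence of optimal controls for all three systems and the Pontryagin maximum principle for the first two. We give a short, self-contained proof of these results under the same hypotheses. For the first two systems we take the squared distance to the singular set as a coordinate. The equation then has an integrable Lipschitz constant relative to the optimal trajectory, and the maximum principle follows from one first variation, with no approximating problems. A convexity argument gives the maximum principle for the third system as well.

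{\bf Key Words.} quenching time, time optimal control, maximum principle, singular ordinary differential equations

{\bf AMS subject classifications.} 49J15, 49K15, 34A34

\section{Introduction}

We begin with the setting of \cite{Lin}. The Euclidean norm and inner product of $\R^2$ are written $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and matrices carry the operator norm. The Jacobian matrix of $f$ is $Df$, and $f_y=(Df)^T$ is its transpose. Fix $\rho_0>0$ and a nonzero $B\in L^\infty(0,+\infty;\R^{2\times2})$, and put
$$
\U=\{u:[0,+\infty)\to\R^2 \text{ measurable};\ \|u(t)\|\le\rho_0\ \text{a.e.}\},\qquad
K_0=\rho_0\operatorname*{ess\,sup}_{t\ge0}\|B(t)\|.
$$
For $u\in\U$ consider
\begin{equation}\label{sys}
y'(t)=f(y(t))+B(t)u(t),\qquad y(0)=y^0,
\end{equation}
where $f$ is one of the fields
$$
f^{(1)}(y)=\Big(\frac{y_2}{1-y_1},\ y_1+y_2\Big)^T,\quad
f^{(2)}(y)=\frac{y}{1-\|y\|},\quad
f^{(3)}(y)=\Big(\frac1{1-y_2},\ \frac1{1-y_1}\Big)^T.
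$$
Solutions are locally absolutely continuous, and differential relations are meant almost everywhere. The initial state lies in the corresponding set
\begin{align*}
S^{f^{(1)}}&=\Big\{1-\tfrac1{2K_0}<y_1<1,\ y_2>K_0+\tfrac1{K_0}-1\Big\}
\cup\Big\{1<y_1<1+\tfrac1{2K_0},\ y_2>K_0+1\Big\},\\
S^{f^{(2)}}&=\Big\{1-\tfrac1{2K_0+1}<\|y\|<1\Big\}\cup\Big\{1<\|y\|<1+\tfrac1{2K_0}\Big\},\\
S^{f^{(3)}}&=\Big(1-\tfrac{e^{-3/2}}{2K_0},\,1\Big)^2\cup\Big(1,\,1+\tfrac{e^{-3/2}}{2K_0}\Big)^2 .
\end{align*}
Lemma \ref{quench} below shows that the solution exists up to a finite time $T_q(u)=T_q(f,y^0,u)>0$, its quenching time, and that $\|f(y(t))\|\to+\infty$ as $t\uparrow T_q(u)$. The problem is
$$
(P)^f_{y^0}\qquad \text{minimize } T_q(u)\ \text{ over } u\in\U .
$$
We write $t^*=\inf_{u\in\U}T_q(u)$. A control $u^*\in\U$ with $T_q(u^*)=t^*$ is called optimal, and $y^*$ denotes its state. We say that $u^*$ \emph{satisfies the maximum principle} if there is $\psi\in C([0,t^*];\R^2)$, vanishing nowhere on $[0,t^*)$, such that $f_y(y^*)\psi\in L^1(0,t^*;\R^2)$ and
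\begin{gather}
\psi(t)=\int_t^{t^*}f_y(y^*(\tau))\psi(\tau)\,d\tau\quad\text{for } t\in[0,t^*),\qquad \psi(t^*)=0,\label{adj}\\
\max_{\|u\|\le\rho_0}\ip{\psi(t)}{B(t)u}=\ip{\psi(t)}{B(t)u^*(t)}\quad\text{for a.e. } t\in[0,t^*].\label{max}
\end{gather}

The following three theorems are the main results of \cite{Lin}.

\begin{theorem}\label{T1}
For $i\in\{1,2,3\}$ and $y^0\in S^{f^{(i)}}$, the problem $(P)^{f^{(i)}}_{y^0}$ has an optimal control.
\end{theorem}

\begin{theorem}\label{T2}
If $y^0\in S^{f^{(1)}}$, then every optimal control of $(P)^{f^{(1)}}_{y^0}$ satisfies the maximum principle, and $t^*\le(y_1^0-1)^2$.
\end{theorem}

\begin{theorem}\label{T3}
If $y^0\in S^{f^{(2)}}$, then every optimal control of $(P)^{f^{(2)}}_{y^0}$ satisfies the maximum principle, and $t^*\le\frac{2K_0+1}{2K_0}(\|y^0\|-1)^2$.
\end{theorem}

For $f^{(3)}$, whose singular set has a corner, the preprint \cite{Lin} proves existence only. We add the missing statement by a separate short argument, which the proofs of Theorems \ref{T1}--\ref{T3} do not use.

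\begin{theorem}\label{T4}
If $y^0\in S^{f^{(3)}}$, then every optimal control of $(P)^{f^{(3)}}_{y^0}$ satisfies the maximum principle.
\end{theorem}

Quenching goes back to Kawarada's work on a parabolic equation \cite{Kaw}. The related problem of controlling a blowup time was studied by Barron and Liu \cite{BL} and by Lin and Wang \cite{LinWang}. In \cite{Lin}, the maximum principle is obtained by penalizing the state at time $t^*-\varepsilon$, applying Ekeland's principle with spike variations, estimating the approximate adjoint states by means of quenching rates, and extracting a limit whose nontriviality is then checked.

The later work closest to ours is that of Lou, Wen and Xu \cite{LWX}. They observed that a state transformation turns quenching and blowup problems into time optimal problems with a locally bounded, non-smooth field. By enlarging the target and passing to the limit, they prove a maximum principle for at least one optimal relaxed control. A prescribed optimal control is then reached through an auxiliary system for which it is the unique relaxed optimum. Lou and Wang \cite{LW1} treat blowup by a comparison lemma in radial and angular variables, which reduces the problem to a family of classical ones, again followed by a limit. They treat autonomous blowup and quenching problems in \cite{LW2}.

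The idea of transforming the state is thus due to \cite{LWX}. Our simplification is that, after the transformation, no approximation is needed. Let $x$ be the distance to the singular set and $\theta$ a coordinate along that set. For $f^{(1)}$ and $f^{(2)}$, the equation for $(x^2,\theta)$ has a right side that is smooth in $(x,\theta)$ up to $x=0$. It need not be Lipschitz in $x^2$, but along the optimal trajectory
$$
|x-x^*|\le\frac{|x^2-(x^*)^2|}{x^*},\qquad \int_0^{t^*}\frac{dt}{x^*(t)}<+\infty .
$$
These two facts justify the ordinary first variation on the whole interval $[0,t^*]$. The adjoint state comes from a single linear terminal value problem, from which one reads off both its nontriviality and $\psi(t^*)=0$. We use no Ekeland principle, relaxed controls, quenching rates or earlier form of the maximum principle, and one argument covers both fields on both sides of the singular set.

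Section 2 contains two elementary lemmas. Theorem \ref{T1} is proved in Section 3, and Theorems \ref{T2}--\ref{T4} in Section 4.

\section{Preliminary Lemmas}

Fix $f=f^{(i)}$ and $y^0\in S^f$, and let $S$ be the connected component of $S^f$ containing $y^0$. We write $w=Bu$, so that $\|w\|\le K_0$. Choose $\sigma\in\{1,-1\}$ so that the following functions are positive on $S$:
$$
x=\sigma(1-y_1)\ \ (i=1),\qquad x=\sigma(1-\|y\|)\ \ (i=2),\qquad x_j=\sigma(1-y_j),\ j=1,2\ \ (i=3).
$$
For $i=3$ put $x=\min\{x_1,x_2\}$. Set $c=2K_0/(2K_0+1)$ if $i=2$, and $c=1$ otherwise.

\subsection{Invariance and quenching}

\begin{lemma}\label{quench}
For each $u\in\U$, the solution of \eqref{sys} stays in $S$ until it quenches at a finite time $T_q(u)>0$. Moreover,
$$
x(t)\downarrow0\ \text{ as } t\uparrow T_q(u),\qquad 1/x\in L^1(0,T_q(u)),\qquad T_q(u)\le x(0)^2/c\ \ \text{ if } i=1,2 .
$$
The solutions are bounded uniformly in $u$.
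\end{lemma}

{\bf Proof.} Let $[0,T)$ be the maximal interval of existence of the solution inside the open set $S$. For $i=1,2$ we have
\begin{equation}\label{xeq}
x'=-\frac{y_2}{x}-\sigma w_1\quad(i=1),\qquad
x'=-\frac{\|y\|}{x}-\sigma\Big\langle\frac{y}{\|y\|},w\Big\rangle\quad(i=2).
\end{equation}
Let $a=y_2$ or $a=\|y\|$, respectively. The definition of $S$ gives $a\ge c$ and $a\ge2K_0x$; for $i=1$ note that $K_0+K_0^{-1}-1\ge1$. Therefore
\begin{equation}\label{dec}
x'\le-\frac ax+K_0\le-\frac{a}{2x}\le-\frac{c}{2x}.
\end{equation}
For $i=3$ we have $2K_0x_j<1$ on $S$, so
\begin{equation}\label{dec3}
x_1'=-\frac1{x_2}-\sigma w_1\le-\frac1{2x_2},\qquad
x_2'=-\frac1{x_1}-\sigma w_2\le-\frac1{2x_1}.
\end{equation}
Hence $(x^2)'\le-c$ and $T\le x(0)^2/c$ for $i=1,2$, while $(x_1x_2)'\le-1$ and $T\le x_1(0)x_2(0)$ for $i=3$. Integrating \eqref{dec} or \eqref{dec3} shows that $1/x\in L^1(0,T)$.

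For $i=2,3$ the set $S$ is bounded. For $i=1$, the coordinate $y_1$ is bounded and $y_1+y_2>K_0$ on $S$. The equation $y_2'=y_1+y_2+w_2$ then shows that $y_2$ increases and, by Gronwall's inequality, is bounded uniformly in $u$.

Thus $y$ is bounded, $x$ decreases (as do $x_1,x_2$ if $i=3$), and $y_2$ increases if $i=1$. If $x$ had a positive limit at $T$, the solution would stay in a compact subset of $S$, which is impossible since $T$ is finite and maximal. So $x\downarrow0$ and $\|f(y)\|\ge c/x\to+\infty$, that is, $T=T_q(u)$.\done

\subsection{A common interval of non-quenching}

The next lemma is the standard continuous dependence argument; versions of it appear in \cite{Lin,LWX,LW1}.

\begin{lemma}\label{lsc}
Let $u_k,u\in\U$ and $u_k\rightharpoonup u$ weakly star in $L^\infty(0,+\infty;\R^2)$. If $0<\tau<T_q(u)$, then $T_q(u_k)>\tau$ for all large $k$.
\end{lemma}

{\bf Proof.} Let $y^k$ and $y$ be the states. Choose $\delta>0$ so that the closed $\delta$-neighborhood $N$ of $y([0,\tau])$ lies in $S$, and let $L=\max_N\|Df\|$. The functions $h_k(t)=\int_0^tB(u_k-u)\,ds$ have a common Lipschitz constant and tend to zero pointwise, hence uniformly on $[0,\tau]$. As long as $t\le\tau$ and $\|y^k-y\|\le\delta$ on $[0,t]$, Gronwall's inequality gives
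$$
\|y^k(t)-y(t)\|\le e^{L\tau}\max_{[0,\tau]}\|h_k\|.
$$
For large $k$ the right side is less than $\delta$. By continuity, $y^k$ then stays in $N$ on $[0,\tau]\cap[0,T_q(u_k))$. Since $f$ is bounded on $N$, it follows that $T_q(u_k)>\tau$.\done

\section{Existence of Optimal Control}

{\bf Proof of Theorem \ref{T1}.} By Lemma \ref{quench}, $t^*$ is finite. Take $u_k\in\U$ with $T_q(u_k)\to t^*$. The set $\U$ is a closed ball of $L^\infty(0,+\infty;\R^2)$, so a subsequence converges weakly star to some $u^*\in\U$. Lemma \ref{lsc} gives $t^*\ge\tau$ for every $\tau<T_q(u^*)$. Hence $T_q(u^*)=t^*$.\done

\section{Proof of Pontryagin Maximum Principle}

Let $u^*$ be any optimal control, and mark the quantities attached to it with a star. To obtain \eqref{max} for a continuous $\psi$, it is enough to prove
\begin{equation}\label{var}
\int_0^{t^*}\ip{\psi}{B(u-u^*)}\,dt\le0\qquad\text{for all } u\in\U .
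\end{equation}
Indeed, take $u=\rho_0B^T\psi/\|B^T\psi\|$ where $t\le t^*$ and $B^T\psi\ne0$, and $u=0$ elsewhere. The integrand is then the left side of \eqref{max} minus its right side. It is nonnegative, so \eqref{var} forces it to vanish almost everywhere.

\medskip
{\bf Proof of Theorems \ref{T2} and \ref{T3}.} The bounds on $t^*$ are contained in Lemma \ref{quench}. Below, $C$ denotes constants independent of $t$, $u$ and $\varepsilon$.

\medskip
{\it Step 1. To square the distance}

For $i=1$ let $\theta=y_2$. For $i=2$ let $\theta$ be the polar angle of $y$, continued along each trajectory from one fixed polar angle of $y^0$. By \eqref{sys} and \eqref{xeq}, the vector $z=(x^2,\theta)^T$ satisfies $z'=G(x,\theta,w)$, where
\begin{align*}
G&=\begin{pmatrix}-2\theta-2\sigma xw_1\\ 1-\sigma x+\theta+w_2\end{pmatrix}&&(i=1),\\
G&=\begin{pmatrix}-2(1-\sigma x)-2\sigma x(w_1\cos\theta+w_2\sin\theta)\\ (w_2\cos\theta-w_1\sin\theta)/(1-\sigma x)\end{pmatrix}&&(i=2).
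\end{align*}
For $i=2$ we have $1-\sigma x\ge c$ whenever $0\le x\le x(0)$, so $|\theta'|\le K_0/c$. Together with Lemma \ref{quench}, this shows that for all controls $(x,\theta,w)$ stays in one compact convex set
$$
Q=[0,x(0)]\times[-M,M]\times\{\|w\|\le K_0\},
$$
near which $G$ is smooth. In particular, each $z$ extends to a Lipschitz function on $[0,T_q(u)]$, with $z_1\ge0$ and $z_1(T_q(u))=0$.

Put $g(z,w)=G(\sqrt{z_1},z_2,w)$, which is smooth where $z_1>0$. We know that $G$ is Lipschitz on $Q$, that $|x-x^*|\le|z_1-z_1^*|/x^*$, and that $1\le x(0)/x^*$. Hence, for $(x,\theta,w)\in Q$ and a.e.\ $t<t^*$,
\begin{equation}\label{lip}
\|g(z,w)-g(z^*(t),w^*(t))\|\le\frac{C}{x^*(t)}\|z-z^*(t)\|+C\|w-w^*(t)\|.
\end{equation}
Let $A=D_zg(z^*,w^*)$ and $P=D_wg(z^*,w^*)$. By the chain rule, $\|A\|\le C/x^*$ and $\|P\|\le C$. Since $1/x^*\in L^1(0,t^*)$, the linear problem
$$
p'=-A^Tp,\qquad p(t^*)=(-1,0)^T
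$$
has a unique absolutely continuous solution on $[0,t^*]$, and this solution never vanishes. Define
$$
\psi=P^Tp .
$$

{\it Step 2. To prove \eqref{var}}

Let $u\in\U$, $v=B(u-u^*)$ and $0<\varepsilon\le1$. The control $u^*+\varepsilon(u-u^*)$ is admissible, so its quenching time is at least $t^*$. Its transformed state $z^\varepsilon$ is therefore defined on $[0,t^*]$, and $\zeta^\varepsilon=(z^\varepsilon-z^*)/\varepsilon$ satisfies
$$
\zeta^\varepsilon(0)=0,\qquad \zeta_1^\varepsilon(t^*)=z_1^\varepsilon(t^*)/\varepsilon\ge0 .
$$
By \eqref{lip}, $\|(\zeta^\varepsilon)'\|\le C\|\zeta^\varepsilon\|/x^*+C$. As $1/x^*$ is integrable, Gronwall's inequality gives $\|\zeta^\varepsilon\|\le C$ on $[0,t^*]$. Write $(\zeta^\varepsilon)'=A\zeta^\varepsilon+Pv+r^\varepsilon$, where
$$
r^\varepsilon=\frac{g(z^*+\varepsilon\zeta^\varepsilon,\,w^*+\varepsilon v)-g(z^*,w^*)}{\varepsilon}-A\zeta^\varepsilon-Pv .
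$$
For a.e.\ $t<t^*$, the function $g$ is differentiable at $(z^*(t),w^*(t))$ and $\zeta^\varepsilon(t)$ is bounded, so $r^\varepsilon(t)\to0$ as $\varepsilon\to0$. Also $\|r^\varepsilon\|\le C/x^*$ by \eqref{lip}. By dominated convergence, $r^\varepsilon\to0$ in $L^1(0,t^*;\R^2)$. Since $\ip{p}{\zeta^\varepsilon}'=\ip{p}{Pv+r^\varepsilon}$, we obtain
$$
0\ge-\zeta_1^\varepsilon(t^*)=\int_0^{t^*}\ip{p}{Pv+r^\varepsilon}\,dt\ \longrightarrow\ \int_0^{t^*}\ip{\psi}{v}\,dt .
$$
This is \eqref{var}.

\medskip
{\it Step 3. To verify \eqref{adj} and the nontriviality of $\psi$}

Near each point $y^*(t)$, $t<t^*$, the map $\Phi:y\mapsto(x^2,\theta)^T$ is a diffeomorphism, and
$$
g(\Phi(y),w)=D\Phi(y)\,(f(y)+w).
$$
Differentiating this identity in $w$ gives $P=D\Phi(y^*)$. So $P(t)$ is invertible and $\psi(t)\neq0$ for $t<t^*$. Differentiating it in $y$, and using the symmetry of $D^2\Phi$ and $(y^*)'=f(y^*)+w^*$, gives
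$$
AP=P'+P\,Df(y^*).
$$
Consequently
$$
\psi'=(P'-AP)^Tp=-f_y(y^*)\psi\qquad\text{a.e. on }(0,t^*).
$$
Since $G$ is affine in $w$, the matrix $P=D_wG$ is a smooth function of $(x^*,\theta^*)$ alone, up to $x^*=0$. Both $x^*$ and $\theta^*$ are absolutely continuous on $[0,t^*]$, because $|(x^*)'|\le C/x^*$ by \eqref{xeq} and $\theta^*$ is Lipschitz. Hence $\psi$ is absolutely continuous on $[0,t^*]$, and $f_y(y^*)\psi=-\psi'$ is integrable. The first row of $P$ contains the factor $x^*$, so
$$
\psi(t^*)=P(t^*)^T(-1,0)^T=0 .
$$
Integrating $\psi'$ over $[t,t^*]$ yields \eqref{adj}.\done

\medskip
{\bf Proof of Theorem \ref{T4}.} Here $S$ is an open square, and
$$
f_y(y^*)=\begin{pmatrix}0&(x_1^*)^{-2}\\ (x_2^*)^{-2}&0\end{pmatrix}.
$$

{\it Step 1. To construct $\psi$}

We use the classical construction of monotone solutions from Hartman and Wintner \cite{HW}. Let $\tau_n\uparrow t^*$. The solution of $\varphi'=-f_y(y^*)\varphi$ with $\varphi(\tau_n)=(1,1)^T$ has positive components on $[0,\tau_n]$, because they increase as $t$ decreases. Rescale these solutions so that $\|\varphi(0)\|=1$, and pass to a subsequence along which the initial values converge. The limit is a solution $\varphi$ on $[0,t^*)$ that never vanishes and has nonnegative, nonincreasing components. In particular, $\varphi$ has a limit $\varphi(t^*)$, and $\varphi'$ is integrable:
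\begin{equation}\label{int}
\int_0^{t^*}\Big(\frac{\varphi_2}{(x_1^*)^2}+\frac{\varphi_1}{(x_2^*)^2}\Big)dt<+\infty .
\end{equation}
By \eqref{dec3}, $(\ln x_j^*)'=-1/(x_1^*x_2^*)-\sigma w_j^*/x_j^*$, and the last term is integrable by Lemma \ref{quench}. Hence
$$
\ln x_j^*(t)+\int_0^t\frac{ds}{x_1^*x_2^*}\quad\text{is bounded on } [0,t^*)\text{ for } j=1,2 .
$$
It follows that $x_1^*/x_2^*$ is bounded above and away from zero. Since $\min\{x_1^*,x_2^*\}\to0$, it also follows that $1/(x_1^*x_2^*)$ is not integrable. So neither $(x_1^*)^{-2}$ nor $(x_2^*)^{-2}$ is integrable, and \eqref{int} forces $\varphi(t^*)=0$. Thus $\psi=\sigma\varphi$ satisfies \eqref{adj}.

\medskip
{\it Step 2. To prove \eqref{var}}

We use the tangent inequality familiar from Mangasarian's sufficiency theorem \cite{Man}, with the opposite curvature. For each $t$, the function
$$
y\mapsto\ip{\psi(t)}{f(y)}=\frac{\varphi_1(t)}{x_2}+\frac{\varphi_2(t)}{x_1}
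$$
is convex on $S$. Let $y$ be the state of any $u\in\U$. By optimality and Lemma \ref{quench}, it exists and lies in $S$ on $[0,t^*)$. There we have
\begin{align*}
\ip{\psi}{y-y^*}'&=\ip{\psi}{f(y)-f(y^*)-Df(y^*)(y-y^*)}+\ip{\psi}{B(u-u^*)}\\
&\ge\ip{\psi}{B(u-u^*)} .
\end{align*}
The function $\ip{\psi}{y-y^*}$ vanishes at $0$. It tends to zero at $t^*$, because $S$ is bounded and $\psi(t^*)=0$. Integration gives \eqref{var}.\done

\begin{thebibliography}{9}

\bibitem{BL} E. N. Barron and W. Liu, Optimal control of the blowup time, {\it SIAM J. Control Optim.}, 34 (1996), 102--123.

\bibitem{HW} P. Hartman and A. Wintner, Linear differential and difference equations with monotone solutions, {\it Amer. J. Math.}, 75 (1953), 731--743.

\bibitem{Kaw} H. Kawarada, On solutions of initial-boundary problem for $u_t=u_{xx}+1/(1-u)$, {\it Publ. Res. Inst. Math. Sci.}, 10 (1975), 729--736.

\bibitem{Lin} P. Lin, Quenching time optimal control for some ordinary differential equations, arXiv:1209.0784 (2012); journal version in {\it J. Appl. Math.}, 2014, Article ID 127809. We refer to the preprint throughout.

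\bibitem{LinWang} P. Lin and G. Wang, Blowup time optimal control for ordinary differential equations, {\it SIAM J. Control Optim.}, 49 (2011), 73--105.

\bibitem{LW1} H. Lou and W. Wang, Optimal blowup time for controlled ordinary differential equations, {\it ESAIM Control Optim. Calc. Var.}, 21 (2015), 815--834; arXiv:1311.4402.

\bibitem{LW2} H. Lou and W. Wang, Optimal blowup/quenching time for controlled autonomous ordinary differential equations, {\it Math. Control Relat. Fields}, 5 (2015), 517--527.

\bibitem{LWX} H. Lou, J. Wen and Y. Xu, Time optimal control problems for some non-smooth systems, {\it Math. Control Relat. Fields}, 4 (2014), 289--314; arXiv:1309.5800.

\bibitem{Man} O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, {\it SIAM J. Control}, 4 (1966), 139--152.

\end{thebibliography}

\end{document}
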